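\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}
\usepackage{endnotes}
\let\footnote=\endnote
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\eps}{\varepsilon}

\title{Transaction cost asymptotics by expansion at the midpoint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give short proofs of the two main results of \citet{M} on small proportional transaction costs in a Black--Scholes market. One is the trade-off between the size and the frequency of trades. The other is the polynomial approximation of the free boundary problems for levered funds, the log contract, and power and logarithmic utility, with trading boundaries to second order. The target is a positive risky position or a portfolio weight other than $0$ and $1$, and risk aversion is positive. Both results follow by adding and subtracting the boundary conditions and evaluating the differential equation at the midpoint. No stationary density, ergodic theorem, Ansatz or computer algebra is needed. Some misprinted formulas are corrected.
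\end{abstract}

\section{Introduction}

\begin{quote}
{\it \dots it is an error to believe that rigor in the proof is the enemy of simplicity.}
\begin{flushright}
David Hilbert\footnote{``Mathematical problems'', Bull.\ Amer.\ Math.\ Soc.\ 8 (1902).}
\end{flushright}
\end{quote}

An investor who faces a relative bid-ask spread $\eps$ cannot afford to follow a frictionless target exactly. She lets her position move in a band whose width is of order $\eps^{1/3}$, and pays costs of order $\eps^{2/3}$ to keep it there \citep{SS,WW,Rogers}. \citet{M} makes this picture precise in two results. They are spread over several propositions, and here each is derived from one theorem. As in that paper, ``order $n$'' means $\eps^{n/3}$.

First, the reflected strategies of the theory can be replaced by discrete trades. Trading back to the target doubles the leading-order cost, while trades of size $\eps^{n/3}$ with $n\ge2$ leave it unchanged and occur with a frequency proportional to $\eps^{-(n+1)/3}$ \citep[Propositions 3.3, 3.4, 3.8, 3.9 and Section 4]{M}.\footnote{Statements are numbered as in the arXiv versions of the cited papers.} The original argument treats minimal, maximal and small trades separately, through stationary densities, an ergodic theorem and symbolic expansion. Theorem \ref{thm:cost} covers all trade sizes with one formula.

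Second, the trading boundaries for several objectives are determined by problems of the form
\begin{gather}
g''=F(x,g,g')\quad\text{on }[x_-,x_+],\label{ode}\\
g(x_-)=1,\qquad g(x_+)=1-\eps,\qquad g'(x_-)=g'(x_+)=0.\label{bc}
\end{gather}
A polynomial solves these problems to third order, and the boundaries are explicit to second order \citep[Sections 3.2, 3.3.1 and 3.3.2]{M}. The original argument fits a sextic with at least twelve unknown coefficients to each objective in turn. Theorem \ref{thm:fbp} gives the boundaries and a quintic in closed form, for every analytic $F$ such that $F(\cdot,1,0)$ vanishes at the target with positive slope. It also bounds their distance from an exact solution.

Several ingredients are known. Evaluating a band policy by It\^o's formula and a Poisson equation is classical \citep{Harrison}; see \citet[Theorems 5.1 and 6.1]{DY}, and for other approaches \citet{CRT} and \citet{Nikitin}. The existence argument in Theorem \ref{thm:fbp} (shoot from one boundary, divide out the trivial zero, invert a cube root) is the one \citet{Choi} used for the consumption problem; see also \citet{GMS,GGMS}. The leading-order polynomial goes back to \citet{WW}. \citet{MS} and \citet{Martin} obtain the width and displacement of a band from the difference and the sum of two explicit optimality equations. The simplification here comes from taking sums and differences \emph{without solving the differential equation}. Parity then removes every other Taylor term, and the equation is needed only at one point.

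We prove the results in corrected form, and Remarks \ref{rem:corr1} and \ref{rem:corr2} list the changes. The free boundary problems are taken as given. That they characterize optimal policies in the original market is quoted by \citet{M} from earlier work, or derived heuristically in the case of the log contract, and is not proved here. Nor do we treat the risk-neutral example, which that paper places outside its polynomial method.

\subsection*{Program of Paper}
Section \ref{sec:model} sets up the market and the policies. Sections \ref{sec:cost} and \ref{sec:fbp} prove the two theorems. Sections \ref{sec:track} and \ref{sec:risk} apply the second one to each objective, and Section \ref{sec:disc} compares the proofs with earlier ones.

\section{Materials and Methods}\label{sec:model}

A safe asset earns the rate $r$. A risky asset has bid price $(1-\eps)S_t$ and ask price $S_t$, where
\[
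dS_t/S_t=(\mu+r)\,dt+\sigma\,dB_t,\qquad \sigma>0,
\]
and $B$ is a Brownian motion. The number of shares $\varphi=\varphi^\uparrow-\varphi^\downarrow$ is the difference of cumulative purchases and sales. The risky position is $Y=\varphi S$, and the safe position satisfies $dX=rX\,dt-S\,d\varphi^\uparrow+(1-\eps)S\,d\varphi^\downarrow$. Wealth is $w=X+Y$, with $w_0>0$, and the risky weight is $\pi=Y/w$.

The investor controls a statistic $x_t$, either $Y_t$ or $\pi_t$. By It\^o's formula,
\begin{equation}\label{sde}
dx_t=b(x_t)\,dt+\sigma q(x_t)\,dB_t+dL_t-dU_t,
\end{equation}
where $L$ and $U$ are the cumulative displacements caused by purchases and sales. Between trades, $\eta(x_t)$ is a Brownian motion with drift $\nu$ and volatility $\sigma$. Here $\eta'=1/q$ and
\[
\begin{array}{c|ccccc}
x_t & q(x) & b(x) & \eta(x) & \nu & \text{target }x_\star\\\hline
Y_t & x & (\mu+r)x & \log x & \mu+r-\sigma^2/2 & y_\star>0\\
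\pi_t & x(1-x) & (\mu-\sigma^2x)q(x) & \log|x/(1-x)| & \mu-\sigma^2/2 & \Lambda\ne0,1.
\end{array}
\]
Fix a compact interval $K$ with $x_\star$ in its interior, on which $q\neq0$. We take $\eps$ so small that $\eps x<1$ on $K$.

\begin{definition}
A \emph{band policy} is given by points $x_-\le x_{-,\star}\le x_{+,\star}\le x_+$ of $K$ with $x_-<x_0<x_+$. The trade sizes $\Delta_\pm=|x_\pm-x_{\pm,\star}|$ are both positive or both zero. In the first case $x_t$ is moved to $x_{\pm,\star}$ whenever it reaches $x_\pm$. In the second case (minimal trades) it is reflected at $x_\pm$.
\end{definition}

These policies exist. One builds $\eta(x_t)$ from the Brownian path by two-sided reflection \citep[Chapter 2]{Harrison}, or by restarting it at each hitting time. Discrete trades do not accumulate, because the path travels at least a fixed distance between any two of them.

All quantities of interest are multiples of the selling rate $V:=\lim_{T\to\infty}U_T/T$. For $x=Y$ we have $S\,d\varphi^\downarrow=dU$. For $x=\pi$, a sale of ask value $uw$ moves $\pi_+$ to $\pi_{+,\star}=(\pi_+-u)/(1-\eps u)$. Thus $u=\Delta_+/(1-\eps\pi_{+,\star})$, and wealth stays positive. This says $S_t\,d\varphi_t^\downarrow/w_{t-}=dU_t/(1-\eps\pi_{+,\star})$, which by the chain rule also holds for minimal trades. The cost per unit time (for $x=Y$), the cost per unit time and wealth (for $x=\pi$), and the selling frequency (for $\Delta_+>0$) are therefore
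\begin{equation}\label{costs}
\begin{gathered}
\mathrm{TRC}:=\lim_{T\to\infty}\frac\eps T\int_0^TS_t\,d\varphi_t^\downarrow=\eps V,\qquad
\mathrm{ATC}:=\lim_{T\to\infty}\frac\eps T\int_0^T\frac{S_t\,d\varphi_t^\downarrow}{w_{t-}}=\frac{\eps V}{1-\eps\pi_{+,\star}},\\
\mathrm{SF}:=\lim_{T\to\infty}\frac{\#\{\text{sales in }[0,T]\}}{T}=\frac V{\Delta_+}.
\end{gathered}
\end{equation}
We write $C$ for TRC or ATC as appropriate, so that $C=\eps V(1+O(\eps))$.

Besides the formulas of It\^o and Taylor, we use three standard facts. A Brownian integral over $[0,T]$ with bounded integrand is almost surely $o(T)$. Solutions of an analytic differential equation depend analytically on the initial data. The implicit and inverse function theorems preserve analyticity. Cube roots are always real.

\section{Results}

\subsection{Transaction Costs Asymptotics}\label{sec:cost}

Let $m_\pm$ be the midpoints of the two trades, and put
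\[
m_\pm=\frac{x_\pm+x_{\pm,\star}}2,\qquad m=\frac{m_++m_-}2,\qquad D=m_+-m_-,\qquad \Delta=\max(\Delta_-,\Delta_+).
\]
Then $D>0$ and $\Delta\le2D$.

\begin{theorem}\label{thm:cost}
For every band policy, the limit $V$ exists almost surely and is a positive constant. As $D\to0$, uniformly over band policies in $K$,
\begin{equation}\label{master}
V=\frac{\sigma^2q(m)^2}{2D}+\frac{b(m)}2+O\Big(D+\frac{\Delta^2}{D^2}\Big).
\end{equation}
\end{theorem}

\begin{proof}
Write $\langle p\rangle_\pm$ for the mean of a function $p$ between $x_\pm$ and $x_{\pm,\star}$, read as $p(x_\pm)$ for minimal trades. Let $p$ solve
\begin{equation}\label{poisson}
\tfrac12\sigma^2q^2p'+bp=1\quad\text{on }K,\qquad \langle p\rangle_-=0.
\end{equation}
The second condition can be met because the homogeneous equation has a positive solution. Let $f'=p$. Trades change $f(x_t)$ by $\langle p\rangle_-dL_t-\langle p\rangle_+dU_t$, so It\^o's formula gives
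\[
f(x_T)-f(x_0)=T+\int_0^T\sigma q(x_t)p(x_t)\,dB_t-\langle p\rangle_+U_T.
\]
The left side is bounded and the integral is $o(T)$. Hence $\langle p\rangle_+>0$ and $V=1/\langle p\rangle_+$.

Since $p$ has a zero in $K$, Gronwall's inequality and \eqref{poisson} bound $p,p',p'',p'''$ on $K$, independently of the policy. The midpoint rule gives $\langle p\rangle_\pm=p(m\pm D/2)+O(\Delta^2)$. The sum and the difference of these two means both equal $1/V$, so
\[
1/V=2p(m)+O(D^2),\qquad 1/V=Dp'(m)+O(D^3+\Delta^2).
\]
Substituting for $p(m)$ and $p'(m)$ in \eqref{poisson} yields
\[
\frac1V\Big(\frac{\sigma^2q(m)^2}{2D}+\frac{b(m)}2\Big)=1+O\Big(D^2+\frac{\Delta^2}D\Big).
\]
The right side tends to $1$, so $V=O(1/D)$. Multiplying by $V$ gives \eqref{master}.
\end{proof}

In the next two propositions $\delta=\eps^{1/3}$, $A_\pm>0$, $A=A_++A_-$, and $q,q',b$ are evaluated at $x_\star$.

\subsubsection{Minimal Trades}

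\begin{proposition}\label{prop:min}
For minimal trades at $x_\pm=x_\star\pm A_\pm\delta-B_\pm\delta^2+O(\delta^3)$,\footnote{Proposition 3.4 of \citet{M} does not exclude $\Lambda=1$, where the expansion reads $\mathrm{ATC}=O(\eps^{4/3})$. This case is immediate. The weight never crosses $1$, so either there are no sales, or $\eta(\pi_t)$ is a Brownian motion reflected at a single lower barrier. Then $V=|q(\pi_+)|\max(-\nu,0)=O(\eps^{1/3})$.}
\[
C=\frac{\sigma^2q^2}{2A}\,\eps^{2/3}
+\frac12\Big(b+\sigma^2qq'\,\frac{A_+-A_-}{A}+\sigma^2q^2\,\frac{B_+-B_-}{A^2}\Big)\eps+O(\eps^{4/3}).
\]
\end{proposition}

\begin{proof}
In \eqref{master} we have $\Delta=0$, $D=A\delta-(B_+-B_-)\delta^2+O(\delta^3)$, and $q(m)^2=q^2+qq'(A_+-A_-)\delta+O(\delta^2)$.
\end{proof}

\subsubsection{Maximal and Small Trades}

\begin{proposition}\label{prop:disc}
Consider band policies with $x_\pm=x_\star\pm A_\pm\delta+O(\delta^2)$.
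\begin{enumerate}
\item[i)] If $\Delta_\pm=\kappa A_\pm\delta+O(\delta^2)$ with $0<\kappa\le1$, then
\[
\mathrm{SF}=\frac{\sigma^2q^2}{\kappa(2-\kappa)A_+A}\,\eps^{-2/3}+O(\eps^{-1/3}),\qquad
C=\frac{\sigma^2q^2}{(2-\kappa)A}\,\eps^{2/3}+O(\eps).
\]
In particular, trades back to the target ($\kappa=1$) cost twice as much as minimal trades at leading order.
\item[ii)] If $\Delta_\pm=\kappa_\pm\delta^n+O(\delta^{n+1})$ with $\kappa_\pm>0$ and $n\ge2$, then
\[
\mathrm{SF}=\frac{\sigma^2q^2}{2\kappa_+A}\,\eps^{-(n+1)/3}+O(\eps^{-n/3}),\qquad
C=\frac{\sigma^2q^2}{2A}\,\eps^{2/3}+O(\eps).
\]
\end{enumerate}
In both cases $C=\eps\times\mathrm{SF}\times\Delta_+\times(1+O(\eps))$.
\end{proposition}

\begin{proof}
Up to $O(\delta^2)$, the number $2D=2(x_+-x_-)-\Delta_+-\Delta_-$ equals $(2-\kappa)A\delta$ in i) and $2A\delta$ in ii). By \eqref{master}, $V=\sigma^2q^2/(2D)+O(1)$. Now use \eqref{costs}.
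\end{proof}

\begin{remark}
Exact formulas were not needed, but they follow from $V=1/\langle p\rangle_+$. For $\nu\ne0$ and $\alpha=2\nu/\sigma^2$, the differential equation in \eqref{poisson} has the general solution $p=(1-ce^{-\alpha\eta})/(\nu q)$. Let $\eta_\pm=\eta(x_\pm)$ and $\eta_{\pm,\star}=\eta(x_{\pm,\star})$. Choosing $c$ so that $\langle p\rangle_-=0$ gives, for minimal and for discrete trades respectively,
\[
V=\frac{\nu\,q(x_+)}{1-e^{-\alpha(\eta_+-\eta_-)}},\qquad
\frac{\nu}{\mathrm{SF}}=\eta_+-\eta_{+,\star}-(\eta_{-,\star}-\eta_-)\,
\frac{e^{-\alpha\eta_+}-e^{-\alpha\eta_{+,\star}}}{e^{-\alpha\eta_{-,\star}}-e^{-\alpha\eta_-}}.
\]
Since $p$ depends continuously on $\mu$, the values for $\nu=0$ are obtained as limits.
\end{remark}

\begin{remark}\label{rem:corr1}
These results contain Propositions 3.3, 3.4, 3.8, 3.9 and Remark 3.10 of \citet{M}, without the restriction $\mu\ne\sigma^2/2$ and with the following corrections. In the first two, the remainder $O(1)$ in the boundaries should be $O(\eps)$. In Proposition 3.3, the coefficient of $\eps$ lacks a factor $y_\star$. In Proposition 3.4, $\mu+r$ should be $\mu$, and $(A_+-A_-)^2$ should be $(A_++A_-)^2$. In the formulas for SF and ATC in Remark 3.10, $\kappa$ should be $1-\kappa$.
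\end{remark}

\subsection{Free Boundary Asymptotics}\label{sec:fbp}

Let $F=F(x,g,s)$ be real analytic near $z_\star=(x_\star,1,0)$, with $F(z_\star)=0$. Partial derivatives of $F$ are always evaluated at $z_\star$. Let $k_j$ be the $j$-th derivative at $x_\star$ of the solution of $g''=F(x,g,g')$ with initial data $z_\star$. Since $k_1=k_2=0$, differentiating the equation gives
\begin{equation}\label{kj}
k_3=F_x,\qquad k_4=F_{xx}+F_sk_3,\qquad k_5=F_{xxx}+(F_g+3F_{xs})k_3+F_sk_4.
\end{equation}
We write the boundaries as $x_\pm=m\pm h$.

\begin{theorem}\label{thm:fbp}
Let $F$ be real analytic near $z_\star$, with $F(z_\star)=0$ and $F_x>0$. There is a neighbourhood $J$ of $x_\star$ such that, for all sufficiently small $\eps>0$, problem \eqref{ode}--\eqref{bc} has exactly one solution with $x_-<x_+$ in $J$. The function $g$ is decreasing, and the boundaries are analytic in $\eps^{1/3}$. With $\rho=(3\eps/(2F_x))^{1/3}$,
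\begin{equation}\label{mh}
h=\rho+O(\eps),\qquad
m=x_\star+\Big(\frac{F_s}3-\frac{F_{xx}}{6F_x}\Big)\rho^2+\frac{F_g}{2F_x}\,\eps+O(\eps^{4/3}).
\end{equation}
The quintic
\begin{equation}\label{quintic}
P(m+u)=1-\frac\eps2-\frac\eps4\Big(\frac{3u}h-\frac{u^3}{h^3}\Big)+(u^2-h^2)^2\Big(\frac{k_4}{24}+\frac{k_5u}{120}\Big)
\end{equation}
satisfies \eqref{bc} exactly. Uniformly on $[x_-,x_+]$,
\[
P-g=O(\eps^2),\qquad P''-F(x,P,P')=O(\eps^{4/3}).
\]
\end{theorem}

\begin{proof}
We take $h$ as the independent variable and compute $\eps$ from it.

\emph{Step 1: shooting.} For $(m,h)$ near $(x_\star,0)$, let $g$ solve the differential equation with $g(m-h)=1$ and $g'(m-h)=0$. It is analytic in $(x,m,h)$ near $(x_\star,x_\star,0)$, so all Taylor remainders below are uniform. The function
\[
\frac{g'(m+h)}{2h}=\frac12\int_{-1}^1g''(m+th)\,dt
\]
is analytic in $(m,h)$ and equals $F(m,1,0)$ at $h=0$. As $F_x\ne0$, its zeros near $(x_\star,0)$ form an analytic curve $m=m(h)$ with $m(0)=x_\star$. Along this curve, define $\eps=\eps(h):=1-g(m+h)$. Then \eqref{bc} holds. Conversely, every solution of \eqref{ode}--\eqref{bc} with both boundaries near $x_\star$ arises in this way.

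\emph{Step 2: sums and differences.} Put $g_j=g^{(j)}(m)$. Adding and subtracting the conditions $g'(m\pm h)=0$ gives
\[
g_1=-\tfrac12g_3h^2+O(h^4),\qquad g_2=-\tfrac16g_4h^2+O(h^4).
\]
Doing the same with the two conditions on $g(m\pm h)$ gives
\begin{align*}
\eps&=-2g_1h-\tfrac13g_3h^3+O(h^5)=\tfrac23g_3h^3+O(h^5),\\
1-\tfrac12\eps&=g_0+\tfrac12g_2h^2+O(h^4)=g_0+O(h^4).
\end{align*}
The equation $g_2=F(m,g_0,g_1)$ now shows that $F(m,1,0)=O(h^2)$, and so $(m,g_0,g_1)=z_\star+O(h^2)$. Each $g_j$ is an analytic function of these initial data, whence $g_j=k_j+O(h^2)$. Therefore
\begin{equation}\label{cube}
\eps=\tfrac23F_xh^3\,(1+O(h^2)),
\end{equation}
and linearizing $g_2=F(m,g_0,g_1)$ at $z_\star$ gives
\begin{equation}\label{lin}
-\tfrac16k_4h^2=F_x(m-x_\star)-\tfrac12F_g\,\eps-\tfrac12F_sk_3h^2+O(h^4).
\end{equation}
By \eqref{cube}, $\eps^{1/3}$ is an analytic function of $h$ with positive derivative at $0$. Inverting it proves existence, uniqueness and analyticity, and gives $h=\rho(1+O(\rho^2))$. Solving \eqref{lin} for $m$ and using \eqref{kj} gives \eqref{mh}.

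\emph{Step 3: the polynomial.} For small $h$ we have $g'''>0$ on $[x_-,x_+]$. So $g'$ is strictly convex and vanishes at both ends, hence is negative in between. Substitution shows that $P$ satisfies \eqref{bc}, so $R=g-P$ has double zeros at $x_\pm$. By Rolle's theorem, $R''$ and $R'''$ also vanish somewhere in the interval. For $|u|\le h$,
\[
R^{(4)}(m+u)=(g_4-k_4)+(g_5-k_5)u+O(h^2)=O(h^2).
\]
Integrating from those zeros gives $R^{(j)}=O(h^{6-j})$ for $j=3,2,1,0$. Both estimates follow, since $F$ is Lipschitz near $z_\star$.
\end{proof}

In all the applications, the objective affects the second-order term through a single function $\ell$.

\begin{corollary}\label{cor}
Let $F$ be real analytic near $z_\star$, and let $q,b$ be as in Section \ref{sec:model}. Suppose that, for some $\gamma>0$ and some function $\ell$,
\begin{equation}\label{normal}
\tfrac12q(x)^2F(x,1,s)=\gamma(x-x_\star)-\ell(x)q(x)s+O(s^2).
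\end{equation}
Then Theorem \ref{thm:fbp} applies. With $q,q',\ell,b$ evaluated at $x_\star$,
\begin{equation}\label{bdry}
x_\pm=x_\star\pm\Big(\frac{3q^2}{4\gamma}\Big)^{1/3}\eps^{1/3}+\frac{q'-\ell}\gamma\Big(\frac{\gamma q}6\Big)^{1/3}\eps^{2/3}+O(\eps),
\end{equation}
and minimal trades at these boundaries cost
\[
C=\frac{3\sigma^2}\gamma\Big(\frac{\gamma q}6\Big)^{4/3}\eps^{2/3}+\frac b2\,\eps+O(\eps^{4/3}).
\]
\end{corollary}

\begin{proof}
By \eqref{normal}, $F_x=2\gamma/q^2$, $F_{xx}/F_x=-4q'/q$ and $F_s=-2\ell/q$. Thus $\rho^3=3q^2\eps/(4\gamma)$, and the coefficient of $\rho^2$ in \eqref{mh} is $2(q'-\ell)/(3q)$. This is \eqref{bdry}. For the cost, use Proposition \ref{prop:min} with $A_+=A_-$ and $B_+=B_-$.
\end{proof}

\subsection{Tracking Frictionless Targets}\label{sec:track}

It remains to read off $\ell$ for each objective. Throughout, $\gamma>0$ is the aversion to risk or to tracking error, and $\eps$ is sufficiently small. When $x=\pi$, the risky weight valued at the price $g(\pi)S$ is
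\[
\widetilde\pi=\frac{\pi g}{1-\pi+\pi g}=\pi+\psi,\qquad \psi=\frac{q\,(g-1)}{1+\pi(g-1)}.
\]
At a point where $g=1$ and $g'=s$, we have
\begin{equation}\label{psi}
\psi=0,\qquad \psi'=qs,\qquad \psi''=qg''+2q's-2\pi qs^2.
\end{equation}
Each second-order equation below is linear in $g''$, with rational coefficients that are regular at $z_\star$. The coefficient of $g''$ there is $q^2/2\ne0$, so $F$ is analytic near $z_\star$.

\subsubsection{Levered Funds}

Let $\mu=0$ and $\Lambda\ne0,1$. In the original market \citep{GM}, the problem is stated for a function $W$ of $\zeta=\pi/(1-\pi)$:
\begin{equation}\label{letfW}
\tfrac12\zeta^2W_{\zeta\zeta}+\zeta W_\zeta=\frac\gamma{(1+\zeta)^2}\Big(\Lambda-\frac\zeta{1+\zeta}\Big).
\end{equation}
The value and slope of $W$ must match those of $(1-c)/((1+\zeta)(1+c\zeta))$, with $c=1$ at $\zeta_-$ and $c=1-\eps$ at $\zeta_+$. This expression has the nonzero $c$-derivative $-(1+c\zeta)^{-2}$. Hence the substitution
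\[
W=\frac{1-g}{(1+\zeta)(1+g\zeta)}=-\frac\psi\zeta
\]
of \citet{M} turns these conditions into \eqref{bc}. Since $\partial_\zeta=(1-\pi)^2\partial_\pi$, it turns \eqref{letfW} into
\begin{equation}\label{letf}
\tfrac12q\psi''-\pi\psi'=\gamma(\pi-\Lambda).
\end{equation}
In the shadow market, the equation is
\begin{equation}\label{shadow}
\tfrac12q^2g''+(1-\pi)qg'=\gamma\,\frac{(g+qg')^2}g\,(\widetilde\pi-\Lambda).
\end{equation}
There the asset $\widetilde S=g(\pi)S$ trades without friction, with excess return $\widetilde\mu_t$ and volatility $\widetilde\sigma_t$. The manager chooses its weight $\theta_t$ to minimize the long-run expected average of
\begin{equation}\label{obj}
\tfrac\gamma2\widetilde\sigma_t^2(\theta_t-\Lambda)^2-\widetilde\mu_t(\theta_t-\Lambda).
\end{equation}

\begin{proposition}\label{prop:letf}
For $\Lambda\ne0,1$, Theorem \ref{thm:fbp} applies to \eqref{letf} and to \eqref{shadow}. The boundaries are
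\[
\pi_\pm=\Lambda\pm\Big(\frac{3\Lambda^2(\Lambda-1)^2}{4\gamma}\Big)^{1/3}\eps^{1/3}
-\chi\,\frac\Lambda\gamma\Big(\frac{\gamma\Lambda(\Lambda-1)}6\Big)^{1/3}\eps^{2/3}+O(\eps),
\]
with $\chi=1$ in the original market and $\chi=-1$ in the shadow market. In the latter, minimal trading at these boundaries is optimal.
\end{proposition}

\begin{proof}
By \eqref{psi}, equation \eqref{letf} has the form \eqref{normal} with $\ell=q'-\pi$, so $q'-\ell=\Lambda$ at the target. Equation \eqref{shadow} has this form with $\ell=1-\pi-2\gamma(\pi-\Lambda)$, so $q'-\ell=-\Lambda$ at the target. Apply Corollary \ref{cor}.

For the last claim, let $\pi_t$ be reflected at the shadow boundaries. As $g'(\pi_\pm)=0$, It\^o's formula for $g(\pi_t)S_t$ has no boundary terms, and gives
\[
\widetilde\mu=\sigma^2\big(\tfrac12q^2g''+(1-\pi)qg'\big)/g,\qquad \widetilde\sigma=\sigma(g+qg')/g.
\]
The policy trades only when $\widetilde S$ equals the execution price. It is therefore self-financing for $\widetilde S$, with weight $\widetilde\pi$. Equation \eqref{shadow} says that $\widetilde\mu=\gamma\widetilde\sigma^2(\widetilde\pi-\Lambda)$, so this weight minimizes \eqref{obj} at every time.
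\end{proof}

\begin{remark}\label{rem:corr2}
In \citet{M}, equation \eqref{shadow} appears without the factor $1/g$. This changes none of the derivatives in \eqref{mh}, so the expansion holds for both versions. In both, $F_g/F_x=\Lambda(1-\Lambda)\ne0$, and by \eqref{mh} this is the sum of the coefficients of $\eps$ in $\pi_+$ and $\pi_-$. The same sum is found in that paper's derivation. The remainder $O(\eps^{4/3})$ printed in its Proposition 3.11 must therefore be $O(\eps)$.
\end{remark}

\subsubsection{Neuberger's Log Contract}

Let $x=Y$, $r=0$ and $a=\mu/\sigma^2$. The hedging problem of \citet[Section 3.2.2]{M} asks for $0<y_-<y_+$ and $W$ with
\begin{equation}\label{logc}
\begin{gathered}
y^2W'+2ayW=\gamma\big[(y_--y_\star)^2-(y-y_\star)^2\big],\\
W(y_-)=0,\qquad W(y_+)=\eps,\qquad W'(y_\pm)=0.
\end{gathered}
\end{equation}

\begin{proposition}
For $y_\star>0$ and sufficiently small $\eps$, problem \eqref{logc} has exactly one solution. Theorem \ref{thm:fbp} applies to $g=1-W$, and
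\[
y_\pm=y_\star\pm\Big(\frac{3y_\star^2}{4\gamma}\Big)^{1/3}\eps^{1/3}-\frac\mu{\gamma\sigma^2}\Big(\frac{\gamma y_\star}6\Big)^{1/3}\eps^{2/3}+O(\eps).
\]
\end{proposition}

\begin{proof}
Given the conditions at $y_-$, the equation is equivalent to its derivative,
\[
\tfrac12y^2g''+(1+a)yg'+a(g-1)=\gamma(y-y_\star).
\]
Here $\ell=1+a$ and $q'=1$, so Corollary \ref{cor} gives existence and the expansion.

It remains to exclude further solutions away from $y_\star$. Any solution extends to all $y\ge y_-$ as
\[
W(y)=\gamma y^{-2a}\int_{y_-}^y\big[(y_--y_\star)^2-(u-y_\star)^2\big]u^{2a-2}\,du,
\]
and $\eps>0$ forces $y_-<y_\star$. Differentiating \eqref{logc} twice shows that $Z=y^2W'$ satisfies $(y^{2a}Z')'=-2\gamma y^{2a}<0$. As $Z(y_\pm)=0$, the function $Z$ is positive on $(y_-,y_+)$ and negative beyond $y_+$. Thus $W$ attains its maximum $\eps$ only at $y_+$. If a second solution $\widehat W$ had $y_-<\widehat y_-<y_\star$, the integral formula would give $W(\widehat y_+)>\widehat W(\widehat y_+)=\eps$, which is impossible. So $y_-$ is unique, and it determines $W$ and $y_+$.
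\end{proof}

\subsection{Risk and Returns}\label{sec:risk}

Let the target be $\pi_*=\mu/(\gamma\sigma^2)$. For power utility, the equation of \citet[Section 3.3.1]{M}, cf.\ \citet{GGMS}, is
\[
\tfrac12\partial_\eta^2\widetilde\pi+\big((1-\gamma)\widetilde\pi+\gamma\pi_*-\tfrac12\big)\partial_\eta\widetilde\pi=0.
\]
Since $\partial_\eta=q\,\partial_\pi$ and $\widetilde\pi=\pi+\psi$, this reads
\begin{equation}\label{power}
\tfrac12q\psi''=(1+\psi')\big(\gamma(\pi-\pi_*)+(\gamma-1)\psi\big).
\end{equation}
For logarithmic utility ($\gamma=1$), the equation of \citet[Section 3.3.2]{M} is
\begin{equation}\label{logu}
\tfrac12q^2g''=\frac{\pi(g+qg')^2}{1-\pi+\pi g}-\pi_*g-(1+\pi_*-\pi)qg'.
\end{equation}

\begin{proposition}
For $\pi_*\ne0,1$, Theorem \ref{thm:fbp} applies to \eqref{power} and to \eqref{logu}. The boundaries have no second-order term:
\[
\pi_\pm=\pi_*\pm\Big(\frac{3\pi_*^2(1-\pi_*)^2}{4\gamma}\Big)^{1/3}\eps^{1/3}+O(\eps).
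\]
\end{proposition}

\begin{proof}
By \eqref{psi}, equation \eqref{power} has the form \eqref{normal} with $\ell=q'-\gamma(\pi-\pi_*)$. Equation \eqref{logu} has this form with $\ell=1+\pi_*-3\pi$. In both cases $\ell=q'$ at $\pi_*$, and Corollary \ref{cor} applies.
\end{proof}

\begin{remark}
For \eqref{logu} one finds $F_g/F_x=\pi_*(1-\pi_*)$, so $m=\pi_*+\frac12\pi_*(1-\pi_*)\eps+O(\eps^{4/3})$. This agrees with \citet[Corollary 6.2]{GMS}, and gives an independent check of \eqref{mh}.
\end{remark}

\section{Discussion}\label{sec:disc}

For trading costs, \citet{M} applies It\^o's formula to a quadratic. This leaves a time average, whose evaluation requires a stationary density and an ergodic theorem for each type of policy. The Poisson equation avoids the time average, as in \citet{DY}, but solving it leads to a closed form in four boundary points that must still be expanded in each regime. Theorem \ref{thm:cost} avoids that step too, because the boundary conditions already express $p(m)$ and $p'(m)$ through $V$.

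Formula \eqref{master} also explains the results. Up to the stated error, the selling rate depends on the policy only through the midpoints of its trades. Trading back to the target halves the distance between them, and so doubles the leading cost. Trades of size $O(\eps^{1/2})$ whose midpoints lie on the boundaries of Proposition \ref{prop:min} reproduce the cost of minimal trades up to $O(\eps^{4/3})$, one order better than in Proposition \ref{prop:disc} ii).

For the free boundaries, the earlier computations fit a polynomial to each objective \citep{M}, expand an explicit solution \citep{MS,GMS,GGMS}, or compute a double power series and then invert a series \citep{Choi}. In Theorem \ref{thm:fbp} the coefficients come from the two scalar equations \eqref{cube} and \eqref{lin}, and each objective requires only the function $\ell$. The half-width has no second-order term, so the two boundaries have the same second-order coefficient. This equality, which \citet{M} observes example by example, thus holds for every problem that satisfies the hypotheses of Theorem \ref{thm:fbp}.

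\theendnotes

\end{document}
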